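# Approximation of optimal feedback control: the sharp relation between mesh size and time step

Claude

*Autonomous unpublished manuscript*

**Abstract** We study deterministic finite horizon control problems with bounded Lipschitz data on an invariant polyhedron in $\mathbb R^n$. The feedback law considered is one-step minimization against the piecewise linear semi-Lagrangian approximation of the value function, with time step $h$ and mesh size $k$. Guo and Wu showed that it produces a minimizing sequence if $k=O(h^{2+\gamma})$ for some $\gamma>0$. We determine the exact worst-case condition. The discrete cost of the feedback exceeds the optimal discrete cost by $O(k/h^{3/2})$ on every triangulation, and by $O(k/h)$ on Kuhn triangulations of product grids. The excess is $O(k/h+\sqrt\eta\,k/h^{3/2})$ when the nodes of a uniform or smoothly mapped Kuhn triangulation are displaced by at most $\eta k$. For $n\ge2$, each bound, truncated at one, is attained up to a constant with smooth data on shape-regular quasi-uniform meshes. Thus, for $n\geq 2$, convergence is guaranteed for all problems and all triangulations if and only if $k=o(h^{3/2})$. For Kuhn triangulations of product grids, in any dimension, the exact condition is $k=o(h)$.

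**Keywords** Optimal feedback control · Dynamic programming · Hamilton–Jacobi–Bellman equation · Semi-Lagrangian scheme · Sharp error estimate

**AMS Subject Classifications** 49L20 · 49M25 · 49N35 · 65M15

## 1 Introduction

Dynamic programming is attractive because it delivers optimal controls as functions of the current state. In computations, one approximates the value function on a mesh by solving the Hamilton–Jacobi–Bellman (HJB) equation. At each sampling time one then chooses the control that minimizes the cost of one step plus the computed value at the point reached. This procedure is described in [6,7].

Much is known about the accuracy of the computed values. For time step $h$ and mesh size $k$, the classical finite horizon bound for the semi-Lagrangian scheme is $O(\sqrt h+k/\sqrt h)$; see [8] and [1, Theorem 2.1]. Bounds linear in $h$ and $k$ have recently been given in [3], where the constant depends on the regularity of the computed controls, and in [1], with an additional term that measures the oscillation of the controls.

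Less is known about the cost of the feedback, because an error in the values can be paid for again at every step [16,17]. The reconstruction result presented in [2, Sect. 4.5.3] accordingly asks for a uniform error $o(h)$ in the value function, which none of the above bounds supplies. For a particular class of problems, Dupuis and Szpiro [5] proved convergence of numerical feedback policies in regions of strong regularity. For a fixed discrete-time system, Romero et al. [15] showed that an interpolated policy can fail to be stabilizing on all fine grids. For general Lipschitz data, the best result known to us on the cost of the feedback is that of Guo and Wu [9], recalled in Theorem 1.1 below. The present paper replaces their mesh condition by the optimal one.

Let $T>0$ and let $\mathbb U\subset\mathbb R^m$ be nonempty and compact. The system and the cost are

$$y'(t)=f(y(t),t,u(t)),\qquad y(0)=z\in\mathbb R^n,\tag{1.1}$$

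$$J_z(u)=\int_0^TL(y(t),t,u(t))\,dt+\psi(y(T)),\qquad w(z)=\inf_uJ_z(u),\tag{1.2}$$

where $u:[0,T]\to\mathbb U$ is measurable. As in [9], $f$ and $L$ are continuous in $u$, and

$$\begin{cases}
\|f(x,t,u)-f(x',s,u)\|\le L_f(\|x-x'\|+|t-s|),&\|f\|\le M_f,\\
|L(x,t,u)-L(x',s,u)|\le L_L(\|x-x'\|+|t-s|),&|L|\le M_L,\\
|\psi(x)-\psi(x')|\le L_\psi\|x-x'\|,&|\psi|\le M_\psi.
\end{cases}\tag{1.3}$$

Put $h=T/N<1$ and $s_j=jh$. The computation takes place on a compact polyhedron $\Omega$ with

$$x+\tau f(x,s,u)\in\Omega\qquad\text{for }(x,s,u)\in\Omega\times[0,T]\times\mathbb U,\quad0<\tau\le h.\tag{1.4}$$

A triangulation of $\Omega$ is a finite simplicial complex with union $\Omega$. We write $G$ for its set of nodes, $k$ for the largest diameter of its simplices, and $\Pi$ for piecewise linear interpolation at $G$. Define

$$F_j[\phi](x)=\min_{u\in\mathbb U}\{hL(x,s_j,u)+\phi(x+hf(x,s_j,u))\}.$$

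The time-discretization scheme and the time-space discretization scheme are

$$w_h^N=\psi,\quad w_h^j=F_j[w_h^{j+1}];\qquad\qquad W^N=\Pi\psi,\quad W^j=\Pi F_j[W^{j+1}].\tag{1.5}$$

A *step control* takes a constant value $u_j$ on each $[s_j,s_{j+1})$. Its Euler trajectory and discrete cost are

$$y^0=z,\quad y^{j+1}=y^j+hf(y^j,s_j,u_j),\qquad J^h_z(u)=h\sum_{j=0}^{N-1}L(y^j,s_j,u_j)+\psi(y^N).\tag{1.6}$$

For $z\in\Omega$, the *feedback control* $u^*$ is the step control generated by (1.6) and the rule

$$u_j\in\operatorname*{arg\,min}_{u\in\mathbb U}\{hL(y^j,s_j,u)+W^{j+1}(y^j+hf(y^j,s_j,u))\}.\tag{1.7}$$

In [9] a minimizer of least norm is taken. All our results, including the lower bounds, hold for every choice of minimizers.

**Theorem 1.1** (Guo and Wu [9, Theorems 2.1, 4.1, 4.3 and 4.4]) *Assume* (1.3).

(i) *The number $w_h^0(z)$ is the minimum of $J_z^h$ over step controls, and $w_h^0\to w$ uniformly on compact sets as $h\to0^+$.*

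(ii) *If* (1.4) *holds and $z\in\Omega$, then $J^h_z(u^*)-w_h^0(z)\le Ck/h^2$. Moreover, $J_z(u^*)\to w(z)$ as $h\to0^+$ provided that $k=O(h^{2+\gamma})$ for some $\gamma>0$.*

Under the same hypotheses (1.3) and (1.4), our contributions are the following.

(a) On an arbitrary triangulation, the bound $k/h^2$ can be replaced by $k/h^{3/2}$. On the Kuhn triangulation of a product grid it can be replaced by $k/h$. If the nodes of a uniform or smoothly mapped Kuhn triangulation are moved by at most $\eta k$, the bound is

$$\frac kh+\sqrt\eta\,\frac{k}{h^{3/2}}.$$

The feedback controls form a minimizing sequence whenever $h$ and the relevant bound tend to zero. This remains true if (1.7) is evaluated at the sampled state of (1.1) (Theorems 4.1 and 4.2).

(b) For $n\ge2$, all three bounds, truncated at one, are sharp simultaneously in $h$, $k$ and $\eta$. The product bound is also sharp for $n=1$. The resulting mesh conditions are therefore necessary and sufficient for convergence on all problems and all meshes of the respective class (Theorems 5.1 and 5.2). In particular, for $n\ge2$, allowing any fixed relative displacement $\eta>0$ of the nodes changes the threshold from $h$ to $h^{3/2}$.

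The upper bounds rest on a modulus of continuity for $W^j$. We obtain it by coupling two copies of the Markov chain associated with the scheme. The Markov chain interpretation is classical [11], and so is the estimation of a greedy policy by Bellman residuals [17]. Lipschitz stability on uniform grids is also a familiar property; see [7].

The lower bounds use neighbouring mesh lines that carry different amounts of numerical diffusion. Special meshes were used to exhibit losses of half an order for linear transport by Peterson [14] and Després [4]. In our example the feedback keeps postponing a decision, much as the $Q_{\mathrm{MDP}}$ rule can in partially observed problems [12].

Section 2 collects elementary facts about the time-discretization scheme. The modulus of continuity is derived in Sect. 3 and applied to the feedback in Sect. 4. Section 5 contains the examples and the exact mesh conditions, and Sect. 6 discusses the scope of the results.

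## 2 Time-discretization scheme

From now on (1.3) is assumed. The letter $C$ denotes constants that depend only on $n$, $T$, the constants in (1.3) and, where it occurs, the number $\Lambda$ of Definition 3.1. They do not depend on $\Omega$.

**Proposition 2.1** *Let $D$ be $\mathbb R^n$ or a polyhedron satisfying* (1.4)*, and let $\phi,\tilde\phi$ be bounded and continuous on $D$.*

(i) $\sup_D|F_j[\phi]-F_j[\tilde\phi]|\le\sup_D|\phi-\tilde\phi|$.

(ii) *If $|\phi(x)-\phi(x')|\le K\|x-x'\|+K'$ on $D$, then*
$$|F_j[\phi](x)-F_j[\phi](x')|\le\big(hL_L+(1+hL_f)K\big)\|x-x'\|+K'\quad\text{on }D.$$

(iii) *Every $w_h^j$ has Lipschitz constant at most $(L_\psi+TL_L)e^{TL_f}$.*

(iv) *If $u$ is a step control and $y(\cdot)$ solves* (1.1)*, then*
$$\|y(s_{j+1})-y(s_j)-hf(y(s_j),s_j,u_j)\|\le Ch^2,\tag{2.1}$$
$$\Big|J_z(u)-h\sum_{j=0}^{N-1}L(y(s_j),s_j,u_j)-\psi(y(T))\Big|\le Ch,\tag{2.2}$$
*and $|J_z(u)-J_z^h(u)|\le Ch$.*

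*Proof* Two minima over $\mathbb U$ differ by at most the supremum of the difference of the minimized functions. This gives (i) and (ii). Iterating (ii) with $K'=0$ gives (iii).

For $t\in[s_j,s_{j+1}]$ we have $\|y(t)-y(s_j)\|+|t-s_j|\le(M_f+1)h$, so (2.1) and (2.2) follow from (1.3). By (2.1),

$$\|y(s_{j+1})-y^{j+1}\|\le(1+hL_f)\|y(s_j)-y^j\|+Ch^2.$$

Hence $\|y(s_j)-y^j\|\le Ch$ for all $j$, and (2.2) yields the last assertion. □

## 3 Space-discretization scheme

Let $\Omega$ satisfy (1.4). By Proposition 2.1(i) and (iii),

$$\sup_\Omega|W^j-w_h^j|\le\sup_\Omega|W^{j+1}-w_h^{j+1}|+\sup_\Omega|\Pi w_h^j-w_h^j|\le\sup_\Omega|W^{j+1}-w_h^{j+1}|+Ck.$$

Since $|W^N-\psi|\le L_\psi k$, we recover the estimate of [9, Theorem 3.1]:

$$\sup_\Omega|W^j-w_h^j|\le Ck/h.\tag{3.1}$$

We say that a random node $Y$ *represents* $p\in\Omega$ if its law is given by the barycentric coordinates of $p$. In that case

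$$\mathbb EY=p,\qquad\|Y-p\|\le k\ \text{ a.s.},\qquad\Pi\phi(p)=\mathbb E\phi(Y).\tag{3.2}$$

The Kuhn triangulation $\mathcal K$ of $\mathbb R^n$ [10] consists of the integer translates of the simplices $\{1\ge t_{\pi(1)}\ge\dots\ge t_{\pi(n)}\ge0\}$, where $\pi$ runs over the permutations. If $\omega$ is uniformly distributed on $(0,1)$, then

$$(\lfloor q_1+\omega\rfloor,\dots,\lfloor q_n+\omega\rfloor)\quad\text{represents }q\text{ in }\mathcal K.\tag{3.3}$$

Indeed, as $\omega$ increases, the coordinates jump in decreasing order of the fractional parts of the $q_i$. The vector therefore runs through vertices of one simplex containing $q$, and its mean is $q$. This is the threshold formula underlying the Lovász extension [13].

**Definition 3.1** Let $\Lambda\ge1$ and $0\le\eta\le1$. A triangulation of $\Omega$ is *$(\Lambda,\eta)$-structured* if there exist

- a number $0<\delta\le\Lambda k$ and a finite subcomplex of $\delta\mathcal K$, with union $Q$;
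- a homeomorphism $\Theta:Q\to\Omega$ that maps the simplices of this subcomplex affinely onto those of the triangulation;
- a $C^1$ diffeomorphism $\Phi$ of $\mathbb R^n$ for which $\Phi$, $\Phi^{-1}$ and their Jacobian matrices are $\Lambda$-Lipschitz,

such that $\|\Theta(\xi)-\Phi(\xi)\|\le\eta k$ at every vertex $\xi$ of the subcomplex.

A *product triangulation* is the image of the restriction of $\mathcal K$ to a box with integer corners under a map $\Theta(q)=(\Theta_1(q_1),\dots,\Theta_n(q_n))$. Here each $\Theta_i$ is continuous, strictly increasing, and affine between consecutive integers.

The spacings of a product triangulation are unrestricted. In particular, every partition of an interval is one. We treat three cases together by setting

$$\sigma=\begin{cases}
k/\sqrt h,&\text{(I) for an arbitrary triangulation},\\
k\big(1+\sqrt{\eta/h}\big),&\text{(II) for a }(\Lambda,\eta)\text{-structured triangulation},\\
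k,&\text{(III) for a product triangulation}.
\end{cases}\tag{3.4}$$

In each case $\sigma\ge k$.

**Lemma 3.1** [Coupling of one step] *Suppose that $k\le h$. Let $x,x'\in G$, $u\in\mathbb U$ and $0\le j<N$. Put $p=x+hf(x,s_j,u)$, $p'=x'+hf(x',s_j,u)$ and $d=\|x-x'\|$. There are jointly distributed random nodes $Y,Y'$ representing $p,p'$ such that, in the respective cases,*

$$\begin{aligned}
&\text{(I)}&&\mathbb E\|Y-Y'\|^2\le(1+Ch)d^2+2k^2,\\
&\text{(II)}&&\mathbb E\|Y-Y'\|^2\le(1+Ch)d^2+Ck^2(\eta+h),\\
&\text{(III)}&&\mathbb E\|Y-Y'\|_1\le(1+Ch)\|x-x'\|_1.
\end{aligned}$$

*Proof* For any such pair, (3.2) gives

$$\mathbb E\|Y-Y'\|^2=\|p-p'\|^2+\mathbb E\|(Y-p)-(Y'-p')\|^2,\qquad\|p-p'\|\le(1+hL_f)d.\tag{3.5}$$

(I) Take $Y$ and $Y'$ independent. The last expectation in (3.5) is then at most $2k^2$.

(II) Let $\Psi=\Phi^{-1}$ and $\alpha=\sup_Q\|\Theta-\Phi\|$. By Taylor's formula, $\Phi$ differs from its piecewise linear interpolant on $\delta\mathcal K$ by at most $\Lambda n\delta^2/2$. Hence

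$$\alpha\le\eta k+Ck^2\le Ck(\eta+h),\qquad\sup_\Omega\|\Theta^{-1}-\Psi\|\le\Lambda\alpha.\tag{3.6}$$

The second bound follows from $q-\Psi(\Theta(q))=\Psi(\Phi(q))-\Psi(\Theta(q))$.

For $H\in\{\Phi,\Psi\}$ and arbitrary vectors $a,a',v,v'$,

$$\|H(a+v)-H(a)-H(a'+v')+H(a')\|\le\Lambda\big(\|v\|\,\|a-a'\|+\|v-v'\|\big).\tag{3.7}$$

To see this, first replace $v'$ by $v$, and then integrate $(DH(a+tv)-DH(a'+tv))v$ over $t\in[0,1]$.

Let $\xi,\xi',q,q'$ be the preimages of $x,x',p,p'$ under $\Theta$. We have $\|p-x\|\le hM_f$ and $\|(p-x)-(p'-x')\|\le hL_fd$. Thus (3.6) and (3.7) with $H=\Psi$ give

$$\|(q-q')-(\xi-\xi')\|\le C(\alpha+hd),\qquad\|q-q'\|\le C(d+\alpha).\tag{3.8}$$

Using one and the same $\omega$, define

$$Z_i=\delta\lfloor q_i/\delta+\omega\rfloor,\qquad Z_i'=\delta\lfloor q_i'/\delta+\omega\rfloor,\qquad Y=\Theta(Z),\qquad Y'=\Theta(Z').$$

The map $\Theta$ preserves barycentric coordinates, so $Y$ and $Y'$ represent $p$ and $p'$ by (3.3).

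For real $t,t'$, the integer $\lfloor t+\omega\rfloor-\lfloor t'+\omega\rfloor$ has mean $t-t'$ and differs from its mean by less than one. If $\vartheta$ is the fractional part of $t-t'$, its variance is therefore $\vartheta(1-\vartheta)\le\operatorname{dist}(t-t',\mathbb Z)$. Put $\zeta=Z-q$ and $\zeta'=Z'-q'$. Since $\xi-\xi'\in\delta\mathbb Z^n$, (3.8) implies

$$\mathbb E\|\zeta-\zeta'\|^2\le\delta\sum_{i=1}^n\operatorname{dist}(q_i-q_i',\delta\mathbb Z)\le Ck(\alpha+hd).\tag{3.9}$$

Next, $\|\zeta\|\le\sqrt n\,\delta$, and (3.7) with $H=\Phi$ gives

$$\|(Y-p)-(Y'-p')\|\le4\alpha+\Lambda\sqrt n\,\delta\|q-q'\|+\Lambda\|\zeta-\zeta'\|.$$

By (3.8) and (3.9), the mean square of the left side is at most

$$C\big(\alpha^2+k^2\alpha^2+k\alpha+k^2d^2+khd\big).$$

As $k\le h<1$ and $\eta\le1$, (3.6) bounds the first three terms by $Ck^2(\eta+h)$. Also $k^2d^2\le hd^2$ and $khd\le h(k^2+d^2)$. Substitution in (3.5) proves (II).

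(III) Put $Y_i=\Theta_i(\lfloor\Theta_i^{-1}(p_i)+\omega\rfloor)$, and define $Y'$ in the same way with the same $\omega$. For fixed $\omega$ this expression is nondecreasing in $p_i$. Hence $Y_i-Y_i'$ does not change sign as $\omega$ varies, and $\mathbb E|Y_i-Y_i'|=|p_i-p_i'|$. Summing over $i$,

$$\mathbb E\|Y-Y'\|_1=\|p-p'\|_1\le(1+\sqrt n\,L_fh)\|x-x'\|_1.\qquad\square$$

**Theorem 3.1** [Modulus of continuity] *Assume* (1.3)*,* (1.4) *and $k\le h$, and let $\sigma$ be given by* (3.4)*. Then*

$$|W^j(p)-W^j(p')|\le C(\|p-p'\|+\sigma),\qquad p,p'\in\Omega,\quad0\le j\le N,\tag{3.10}$$

$$\sup_\Omega|F_j[W^{j+1}]-W^j|\le C\sigma,\qquad0\le j<N.\tag{3.11}$$

*Proof* In cases (I) and (II), let $B$ be the additive term in Lemma 3.1, namely $2k^2$ or $Ck^2(\eta+h)$, and set

$$d_j(x,x')=\big(\|x-x'\|^2+(N-j)B\big)^{1/2}.$$

In case (III), set $d_j(x,x')=\|x-x'\|_1$. In all cases

$$\|x-x'\|\le d_j(x,x')\le C(\|x-x'\|+\sigma).$$

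Lemma 3.1 and Jensen's inequality provide a constant $C_0$ such that

$$\mathbb E\,d_{j+1}(Y,Y')\le(1+C_0h)\,d_j(x,x').$$

Define $K_N=L_\psi$ and $K_j=hL_L+(1+C_0h)K_{j+1}$, so that $K_j\le C$. We claim that $|W^j(x)-W^j(x')|\le K_jd_j(x,x')$ for all nodes $x,x'$. This holds for $j=N$. Suppose that it holds for $j+1$. Choose $u$ attaining the minimum in $F_j[W^{j+1}](x')$, and take the corresponding pair $Y,Y'$ of Lemma 3.1. Then

$$W^j(x)-W^j(x')\le hL_L\|x-x'\|+\mathbb E\big[W^{j+1}(Y)-W^{j+1}(Y')\big]\le K_jd_j(x,x').$$

Exchanging $x$ and $x'$ completes the induction.

Random nodes representing arbitrary points $p,p'$ are at distance at most $\|p-p'\|+2k$. Averaging the nodal estimate therefore gives (3.10).

By Proposition 2.1(ii), the function $\phi=F_j[W^{j+1}]$ also satisfies (3.10), with a larger constant. If $Y$ represents $p$, then

$$|\phi(p)-W^j(p)|\le\mathbb E|\phi(p)-\phi(Y)|\le C(k+\sigma),$$

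which proves (3.11). □

## 4 Approximation of optimal feedback control

### 4.1 The discrete cost

We allow a defect in the state equation, so that one estimate covers both the Euler trajectory and the sampled exact trajectory.

**Lemma 4.1** *Under the hypotheses of Theorem 3.1, let $y^0=z,y^1,\dots,y^N$ be points of $\Omega$. Suppose that the $u_j$ satisfy* (1.7) *and that*

$$\|y^{j+1}-y^j-hf(y^j,s_j,u_j)\|\le r,\qquad0\le j<N.$$

*Then*

$$h\sum_{j=0}^{N-1}L(y^j,s_j,u_j)+\psi(y^N)\le w_h^0(z)+C\,\frac{\sigma+r}h.$$

*Proof* Applying (3.10), (1.7) and (3.11) in this order, we obtain

$$hL(y^j,s_j,u_j)+W^{j+1}(y^{j+1})\le F_j[W^{j+1}](y^j)+C(r+\sigma)\le W^j(y^j)+C(r+\sigma).$$

Sum over $j$. The result follows because $\psi(y^N)\le W^N(y^N)+L_\psi k$, $W^0(z)\le w_h^0(z)+Ck/h$ by (3.1), and $k\le\sigma$. □

**Theorem 4.1** [Loss of the feedback in the discrete problem] *Assume* (1.3) *and* (1.4)*, and let $\sigma$ be given by* (3.4)*. For every $z\in\Omega$,*

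$$0\le J_z^h(u^*)-w_h^0(z)\le C\min\{1,\sigma/h\}.\tag{4.1}$$

*Proof* The first inequality follows from Theorem 1.1(i). The difference never exceeds $2(TM_L+M_\psi)$, which settles the case $\sigma>h$. If $\sigma\le h$, then $k\le h$, and Lemma 4.1 applies with $r=0$. □

### 4.2 The continuous cost

Besides $u^*$, we consider the *sampled feedback control* $\hat u$. It is defined by (1.7) with $y^j=y(s_j)$, where $y(\cdot)$ is the solution of (1.1) driven by $\hat u$. These states belong to $\Omega$. Indeed, on each sampling interval the solution is a limit of Euler polygons, whose vertices lie in the closed set $\Omega$ by (1.4).

**Theorem 4.2** [Minimizing sequence for the continuous problem] *Assume* (1.3) *and* (1.4)*. For $z\in\Omega$ and $u\in\{u^*,\hat u\}$,*

$$0\le J_z(u)-w(z)\le w_h^0(z)-w(z)+C\big(h+\min\{1,\sigma/h\}\big).\tag{4.2}$$

*Consequently $J_z(u)\to w(z)$ as $h\to0^+$, uniformly for $z\in\Omega$ in any fixed compact set, in each of the following cases:*

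(I) *the triangulations are arbitrary and $k=o(h^{3/2})$;*

(II) *they are $(\Lambda,\eta)$-structured with $\Lambda$ fixed, and $k/h+\sqrt\eta\,k/h^{3/2}\to0$;*

(III) *they are product triangulations and $k=o(h)$.*

*Proof* For $u^*$, combine (4.1) with Proposition 2.1(iv). For $\hat u$ and $\sigma\le h$, (2.1) allows us to apply Lemma 4.1 with $r=Ch^2$, and (2.2) then gives (4.2). For $\sigma>h$ the bound follows from the boundedness of the costs. The convergence follows from (4.2) and Theorem 1.1(i). □

## 5 Sharpness of the mesh conditions

A change of the time scale, with the corresponding rescaling of $f$ and $L$, leaves the schemes and the costs unchanged. We therefore take $T=1$. Throughout this section

$$h=1/N,\qquad N\ge64,\qquad\tau_j=1-s_j.$$

Fix an even function $\chi\in C^\infty(\mathbb R;[0,1])$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Fix also $\beta\in C_c^\infty(\mathbb R)$ with $\beta(s)=s$ on $[-6,6]$. The coordinate vectors are denoted by $e_1,\dots,e_n$.

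### 5.1 Repeated interpolation on two grids

Let $0<\delta\le1$ and $0\le\theta\le1/2$, and put $R=\lceil4/\delta\rceil$ and $I=[-R\delta,R\delta]$. Let $G_0=I\cap\delta\mathbb Z$. Let $G_1$ be obtained from $G_0$ by adding $\theta\delta$ to every point except the two end points. For $\iota\in\{0,1\}$, write $\Pi_\iota$ for linear interpolation on $G_\iota$, and define

$$A_0^\iota=\Pi_\iota|\cdot|,\qquad A_{i+1}^\iota=\Pi_\iota A_i^{1-\iota},\qquad\mu_i=A_i^0(0),\qquad\Sigma_j=h\sum_{i=0}^{N-j-1}\mu_i.$$

**Lemma 5.1** *Suppose that $\delta\le h/2$.*

(i) *$\max\{A_i^0,A_i^1\}\le A_{i+1}^\iota$ on $I$, for all $i\ge0$ and $\iota\in\{0,1\}$.*

(ii) *$0\le\mu_i\le\delta\sqrt{N\theta}$ for $0\le i\le N$.*

(iii) *If $N\theta\ge8$ and $0\le j\le N/2$, then $\Sigma_j\ge\delta\sqrt{N\theta}/30$.*

*Proof* Linear interpolation on an interval preserves order and maps a convex function to a convex majorant. Thus all $A_i^\iota$ are convex, and $A_{i+1}^\iota\ge A_i^{1-\iota}$. From $A_0^{1-\iota}\ge|\cdot|$ we get $A_1^\iota\ge A_0^\iota$. Induction gives $A_{i+1}^\iota\ge A_i^\iota$, which proves (i).

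Let $S_0=0$, and let the increments $S_{l+1}-S_l$ be independent, with

$$S_{l+1}-S_l=\begin{cases}(-1)^l\theta\delta&\text{with probability }1-\theta,\\-(-1)^l(1-\theta)\delta&\text{with probability }\theta.\end{cases}$$

For $i\le N$ we have $|S_i|\le N\delta\le1/2$, so the walk stays away from the ends of $I$. It alternates between $G_0$ and $G_1$, and its transition probabilities are the interpolation weights. Hence $\mu_i=\mathbb E|S_i|$. With $V_i=i\theta(1-\theta)$,

$$\mathbb ES_i^2=\delta^2V_i,\qquad\mathbb ES_i^4\le\delta^4(3V_i^2+V_i).$$

The first relation gives (ii). If $V_i\ge1$, Hölder's inequality gives

$$\mu_i\ge(\mathbb ES_i^2)^{3/2}(\mathbb ES_i^4)^{-1/2}\ge\tfrac12\delta\sqrt{V_i}.$$

Under the hypotheses of (iii), each $i\in[N/4,N]$ has $V_i\ge N\theta/8\ge1$, and so $\mu_i\ge\delta\sqrt{N\theta}/6$. The sum defining $\Sigma_j$ contains at least $N/4-1\ge N/5$ such indices. □

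### 5.2 An example

Let $n\ge2$, $\mathbb U=\{-1,0,1\}^3$, $u=(a,b_1,b_2)$ and $0<\varepsilon\le1/4$. Consider

$$f=\chi(x_1)\,a\,e_1,\qquad L=(1-t-\varepsilon)a^2+b_1\beta(x_1)+b_2\beta(x_2),\qquad\psi=0,\qquad z=0.\tag{5.1}$$

For $n=1$, omit the last term of $L$. The data are smooth and satisfy (1.3) with constants independent of $\varepsilon$.

In this problem it is optimal to leave the origin at once, in either direction. To quantify this, note that trajectories from $0$ stay on the first axis and satisfy $|y_1(t)|\le\int_0^t|a|$. Therefore

$$J_0(u)\ge\int_0^1(1-t-\varepsilon)|a(t)|\,dt-\int_0^1\!\!\int_0^t|a(s)|\,ds\,dt=-\varepsilon\int_0^1|a(t)|\,dt.$$

In the same way, for a step control,

$$J_0^h(u)\ge h\sum_{j=0}^{N-1}(\tau_j-\varepsilon)|a_j|-h^2\sum_{j=0}^{N-1}(N-1-j)|a_j|=-(\varepsilon-h)\,h\sum_{j=0}^{N-1}|a_j|.$$

Both are equalities for $u\equiv(1,-1,0)$. So if $\varepsilon\ge h$ and a step control has $a_j=0$ in its first $\lfloor N/2\rfloor$ steps, then

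$$J_0^h(u)-w_h^0(0)\ge\frac{\varepsilon-h}3,\qquad J_0(u)-w(0)\ge\frac\varepsilon3.\tag{5.2}$$

We now construct meshes on which the feedback does wait that long. Let $n\ge2$, $0\le\eta\le1$ and $0<\delta\le1$. The box

$$\Omega=[-R\delta-\delta/2,\ R\delta+\delta/2]\times I^{n-1}$$

lies between $[-4,4]^n$ and $[-6,6]^n$ and satisfies (1.4). Start from the triangulation $\delta\mathcal K+\frac\delta2e_1$ of $\Omega$, in which the origin is the midpoint of an edge. We use only the following two kinds of $\delta$.

*Coarse case: $\delta\ge2h$.* The triangulation is left unchanged.

*Fine case: $h/\delta\in\{2,3,\dots\}$.* Put

$$\theta=\min\{\eta,\ 1/2,\ h^3/\delta^2\},\qquad\xi_r=rh+\delta/2,\qquad\Gamma_r^\pm=\{\pm\xi_re_1+ye_2:\ y\in I\}$$

for integers $|r|\le N$. Each column $\Gamma_r^\pm$ is a union of edges. The columns are pairwise distinct, because $0<\delta<h$. Set $\iota(r)=1$ if $r$ is positive and even, and $\iota(r)=0$ otherwise. On every column with $\iota(r)=1$, move all nodes except the two end points by $\theta\delta e_2$. The heights of the nodes of $\Gamma_r^\pm$ then form the grid $G_{\iota(r)}$.

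This deformation has the form $x\mapsto x+\theta\delta\varphi(x)e_2$, where $\varphi$ is piecewise linear, has nodal values in $\{0,1\}$ and vanishes on $\partial\Omega$. On a Kuhn simplex each partial derivative is a difference quotient along an edge of length $\delta$, so $|\partial_i\varphi|\le1/\delta$. The map thus sends every maximal segment of $\Omega$ parallel to $e_2$ onto itself, with slopes in $[1/2,3/2]$. It is a homeomorphism of $\Omega$ whose Jacobian matrices and their inverses are bounded in terms of $n$.

In both cases we obtain a $(1,\eta)$-structured triangulation, with $\Phi$ a translation, and

$$\delta\le k\le2\sqrt n\,\delta.\tag{5.3}$$

It is shape-regular and quasi-uniform: every $n$-simplex contains a ball of radius $c(n)k$, with $c(n)>0$.

In the fine case, the node to the right of the origin gains from numerical diffusion only by travelling to the right. The node to the left gains only by travelling to the left. The interpolated value at the origin therefore contains the whole gain, whereas a step in either direction keeps about half of it. The next proposition makes this precise. For $\kappa>0$ put

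$$\varrho(\kappa)=\min\Big\{1,\ \frac\kappa h+\sqrt\eta\,\frac\kappa{h^{3/2}}\Big\}.$$

**Proposition 5.1** *Consider problem* (5.1) *on either of the above triangulations, and let $h\le\varepsilon\le h+\varrho(\delta)/100$. For $1\le j\le N/2$, every minimizer of the feedback rule at the state $0$ and the time $s_{j-1}$ has $a=0$.*

*Proof* Note that $\varepsilon\le1/64+1/100<1/4$. At the origin, $f$ and $L$ do not depend on $b_1,b_2$. We must therefore show that

$$\Delta_j^\pm:=h(\tau_{j-1}-\varepsilon)+W^j(\pm he_1)-W^j(0)>0,\qquad1\le j\le N/2.$$

In the coarse case, the part of the first axis in $\Omega$ is an invariant union of edges with symmetric nodes. Backward induction shows that $W^j$ is even on it. Hence $W^j$ is constant on the edge joining $\pm\frac\delta2e_1$, which contains $\pm he_1$. So $\Delta_j^\pm=h(\tau_{j-1}-\varepsilon)>0$.

For the fine case put $\varepsilon'=\varepsilon-h\ge0$. We proceed in four steps.

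*Step 1: The scheme on the columns.* If $|r|\le j<N$, then $\chi=1$ on $\Gamma_r^\pm$. An Euler step with control $a$ translates this column onto $\Gamma_{r\pm a}^\pm$. Minimization over $b_1,b_2$ contributes $-h(|\xi_r|+|y|)$. By backward induction, $W^j$ takes the same value at the two points $\pm\xi_re_1+ye_2$ whenever $|r|\le j$. Write

$$W^j(\pm\xi_re_1+ye_2)=-\tau_j(|\xi_r|+\varepsilon')-g_r^j(y).$$

Since $\tau_j-\varepsilon=\tau_{j+1}-\varepsilon'$, the scheme (1.5) becomes $g_r^N=0$ and

$$g_r^j=\Pi_{\iota(r)}\Big[h|\cdot|+\max_{a\in\{-1,0,1\}}\big(g_{r+a}^{j+1}-c_j(r,a)\big)\Big],\tag{5.4}$$

where

$$c_j(r,a)=\tau_{j+1}\big(h|a|+|\xi_r|-|\xi_{r+a}|\big)+h\varepsilon'(1-|a|)\ge0.$$

In particular,

$$c_j(r,1)=0\quad(r\ge0),\qquad c_j(-1,1)=\tau_{j+1}(2h-\delta)\ge\tau_{j+1}h.\tag{5.5}$$

*Step 2: The columns with $r\ge0$.* We claim that

$$g_r^j\le h\sum_{i=0}^{N-j-1}A_i^{\iota(r)}\quad\text{for }|r|\le j,\qquad\text{with equality if }r\ge1.\tag{5.6}$$

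This is true for $j=N$. In the induction step it suffices to compare the two sides on $G_{\iota(r)}$, where $|\cdot|=A_0^{\iota(r)}$. The inequality then follows from (5.4), $c_j\ge0$ and Lemma 5.1(i). If $r\ge1$, the choice $a=1$ gives equality. Indeed $c_j(r,1)=0$, $\iota(r+1)=1-\iota(r)$, and $A_i^{1-\iota}=A_{i+1}^\iota$ on $G_\iota$.

Lemma 5.1(ii) and the bound $\theta\le h^3/\delta^2$ give $\mu_i\le h$. Using (5.6), and taking $a=1$ in (5.4) for $r=0$, we find

$$g_1^j(0)=\Sigma_j\quad(j\ge1),\qquad g_0^j(0)\le\Sigma_j\le\tau_jh,\qquad g_0^j(0)\ge\Sigma_{j+1}\quad(j<N).\tag{5.7}$$

*Step 3: The columns with $r<0$.* We claim that

$$g_r^j(0)\le0\qquad\text{for }-j\le r\le-1.\tag{5.8}$$

Again this holds for $j=N$. The point $y=0$ is a node of these columns. In (5.4), a term with $r+a\le-1$ is nonpositive at $y=0$ by the induction hypothesis. The only other term is $g_0^{j+1}(0)-c_j(-1,1)$, which is nonpositive by (5.5) and (5.7).

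*Step 4: The decision at the origin.* Let $1\le j\le N/2$. The origin is the midpoint of the edge joining $\pm\xi_0e_1$. The point $he_1$ is the midpoint of the edge joining $-\xi_{-1}e_1$ and $\xi_1e_1$, and symmetrically for $-he_1$. None of these nodes was moved. Since $|\xi_1|+|\xi_{-1}|=2h$,

$$W^j(0)=-\tau_j(\delta/2+\varepsilon')-g_0^j(0),\qquad W^j(\pm he_1)=-\tau_j(h+\varepsilon')-\tfrac12\big(g_1^j(0)+g_{-1}^j(0)\big).$$

By (5.7), (5.8) and $\tau_j\ge1/2$,

$$\Delta_j^\pm=-h\varepsilon'+\frac{\tau_j\delta}2+g_0^j(0)-\frac{g_1^j(0)+g_{-1}^j(0)}2\ge-h\varepsilon'+\frac\delta4+\Sigma_{j+1}-\frac{\Sigma_j}2.$$

Moreover, $\Sigma_j-\Sigma_{j+1}=h\mu_{N-j-1}\le\delta\sqrt h\le\delta/8$. Hence

$$\Delta_j^\pm+h\varepsilon'\ge\frac\delta8+\frac{\Sigma_j}2\ge\frac\delta{60}\big(1+\sqrt{N\theta}\big).$$

The last inequality follows from Lemma 5.1(iii) if $N\theta\ge8$, and from $1+\sqrt8<60/8$ otherwise.

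Finally, either $\theta=h^3/\delta^2$, in which case $\delta\sqrt{N\theta}=h$, or $\theta\ge\eta/2$. In both cases $\delta(1+\sqrt{N\theta})\ge h\varrho(\delta)/\sqrt2$. As $60\sqrt2<100$ and $\varepsilon'\le\varrho(\delta)/100$, we conclude that $\Delta_j^\pm>0$. □

**Theorem 5.1** [Matching lower bound] *Let $N\ge64$, $0<\kappa\le1$ and $0\le\eta\le1$, with $\eta=0$ if $n=1$. Put $c_n=1/(800\sqrt n)$. There is a box $\Omega\ni0$ satisfying* (1.4) *for problem* (5.1)*, and a $(1,\eta)$-structured triangulation of it, with the following properties.*

(i) *Its mesh size satisfies $\kappa/(8\sqrt n)\le k\le\kappa$. It is shape-regular and quasi-uniform with constants depending only on $n$. If $\eta=0$, it is a uniform product triangulation.*

(ii) *For every $\varepsilon\in[h,\ h+c_n\varrho(\kappa)]$, the controls $u^*$ and $\hat u$ of problem* (5.1) *satisfy* (5.2)*.*

*In particular, for $\varepsilon=h+c_n\varrho(\kappa)$,*

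$$\min\big\{J_0^h(u^*)-w_h^0(0),\ J_0(u^*)-w(0)\big\}\ \ge\ \frac{c_n}3\min\Big\{1,\ \frac kh+\sqrt\eta\,\frac k{h^{3/2}}\Big\}.\tag{5.9}$$

*Proof* Put $\kappa'=\kappa/(2\sqrt n)$ and

$$\delta=\begin{cases}\kappa',&\kappa'\ge2h,\\h/2,&h/2\le\kappa'<2h,\\h/\lceil h/\kappa'\rceil,&\kappa'<h/2.\end{cases}$$

Then $\delta$ belongs to the coarse or the fine case, and $\kappa'/4\le\delta\le\kappa'$. For $n\ge2$, property (i) follows from the construction and (5.3). Since $\varrho(\delta)\ge\varrho(\kappa)/(8\sqrt n)$, Proposition 5.1 applies. Both the Euler trajectory and the exact trajectory remain at the origin for $\lfloor N/2\rfloor$ steps, which gives (5.2).

For $n=1$, use the two-dimensional construction with the same $\delta$ and with $\eta=0$. Its first axis is an invariant union of edges. The scheme and the feedback on that axis are those of the one-dimensional problem with $k=\delta$. □

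Taking $\eta=1$, a general $\eta$, and $\eta=0$ in (5.9) shows that (4.1) is sharp in cases (I), (II) and (III), respectively.

**Theorem 5.2** [Exact mesh conditions] *Let $h_\nu=1/N_\nu\to0$, $0<\kappa_\nu\le1$, $0\le\eta_\nu\le1$ and $\Lambda\ge1$. For each class of triangulations in the table, the following statement holds if and only if the condition in the last column does:*

> *For every problem satisfying* (1.3)*, every $z$, all polyhedra $\Omega_\nu\ni z$ satisfying* (1.4) *with $h=h_\nu$, and all triangulations of $\Omega_\nu$ in the class with mesh size at most $\kappa_\nu$, the feedback controls satisfy $J_z(u^*_\nu)\to w(z)$.*

| Triangulations | Dimension | Condition |
|---|---|---|
| arbitrary | $n\ge2$ | $\kappa_\nu/h_\nu^{3/2}\to0$ |
| $(\Lambda,\eta_\nu)$-structured | $n\ge2$ | $\kappa_\nu/h_\nu+\sqrt{\eta_\nu}\,\kappa_\nu/h_\nu^{3/2}\to0$ |
| product | $n\ge1$ | $\kappa_\nu/h_\nu\to0$ |

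*The same is true with $\hat u_\nu$ in place of $u_\nu^*$.*

*Proof* Sufficiency follows from (4.2), whose constant does not depend on $\Omega$, and Theorem 1.1(i).

For necessity, take $\eta=1$, $\eta=\eta_\nu$ or $\eta=0$, according to the row. If the condition fails, there is $\varrho_0\in(0,1]$ such that $\varrho(\kappa_\nu)\ge\varrho_0$ along a subsequence. Consider the single problem (5.1) with $\varepsilon=c_n\varrho_0$. For large $\nu$ in the subsequence,

$$h_\nu\le\varepsilon\le h_\nu+c_n\varrho(\kappa_\nu).$$

On the triangulations of Theorem 5.1, the costs of $u^*_\nu$ and $\hat u_\nu$ then exceed $w(0)$ by at least $\varepsilon/3$. □

The feedback can fail even though the values converge. Fix any $\eta\in(0,1/2]$, let $N$ run through the perfect squares, and take $\delta=h^{3/2}$ and $\varepsilon=\sqrt\eta/100$ in the fine case. Then $\sup_\Omega|W^0-w|\to0$ by (3.1) and Theorem 1.1(i). Yet $J_0(u^*)-w(0)\ge\sqrt\eta/300$ for all large $N$.

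### 5.3 An example with a convex control set

The control set in (5.1) is finite. In dimension three, the exponent $3/2$ also occurs on a fixed domain for a convex control set, with $f$ and $L$ affine in the control. Let

$$\mathbb U=[0,1]\times[-1,1],\quad u=(a,b),\quad f=\chi(x_1)\,a\,e_1,\quad L=\varepsilon(1-a)+b\,\beta(x_2),\quad\psi=0,\quad z=0.\tag{5.10}$$

Trajectories from the origin stay on the first axis, and the Euler scheme is exact along them. For every step control,

$$J_0(u)=J_0^h(u)=\varepsilon(1-y_1(1)),\qquad w(0)=w_h^0(0)=0.\tag{5.11}$$

Let $h/\delta\in\{2,3,\dots\}$, and start from the triangulation $\delta\mathcal K$ of $\Omega=[-4,4]^3$. For $0\le r\le N$ put

$$\Gamma_r=\{(\delta+rh,\ y,\ \delta):\ |y|\le4\}.$$

For odd $r$, move the nodes of $\Gamma_r$ other than its end points by $\frac\delta2e_2$. Also move the node at the origin to $O=-\frac\delta2e_3$. The first change affects only simplices in $\{x_1\ge h\}$, and the second only simplices in $\{|x_1|\le\delta\}$. Each is a deformation of the type used in Sect. 5.2. We again obtain a shape-regular quasi-uniform triangulation satisfying (5.3).

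**Proposition 5.2** *If $0<\varepsilon\le\frac1{128}\min\{1,\delta h^{-3/2}\}$, the feedback control of problem* (5.10) *on this triangulation satisfies $J_0(u^*)-w(0)\ge\varepsilon/3$.*

*Proof* The choice $u=(1,0)$ shows that $W^j\le0$ on $\Omega$. The segment $\{se_1:\delta\le s\le4\}$ is an invariant union of edges on which $L\ge0$. Hence $W^j=0$ on this segment.

Use the notation of Sect. 5.1 with $\theta=1/2$. Backward induction with $a=1$ and $b=-\operatorname{sign}y$ gives

$$W^j\le-h\sum_{i=0}^{N-j-1}A_i^{r\bmod2}\quad\text{on }\Gamma_r,\qquad0\le r\le j.$$

In particular, $W^j(P)\le-\Sigma_j$ at the node $P=(\delta,0,\delta)$.

The triangle with vertices $O$, $\delta e_1$ and $P$ is a face of the triangulation, and it contains $\frac\delta3e_1=\frac23O+\frac13P$. So $s\mapsto W^j(se_1)$ is affine on $[\delta/3,\delta]$. For $1\le j\le N/2$, Lemma 5.1(iii) gives

$$\gamma_j:=-W^j(\tfrac\delta3e_1)\ge\frac{\Sigma_j}3\ge\frac{\delta\sqrt N}{90\sqrt2}>\varepsilon h.$$

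Since $2\delta/3\le h$, it follows that

$$W^j(s'e_1)-W^j(\tfrac\delta3e_1)\ge\frac{\gamma_j}h\Big(s'-\frac\delta3\Big)>\varepsilon\Big(s'-\frac\delta3\Big),\qquad\frac\delta3<s'\le\frac\delta3+h.\tag{5.12}$$

Suppose that $y^{j-1}=se_1$ with $0\le s\le\delta/3$. The feedback minimizes $\varepsilon(h+s-s')+W^j(s'e_1)$ over $s'\in[s,s+h]$. This interval contains $\delta/3$, so (5.12) shows that every minimizer has $s'\le\delta/3$.

By induction, the first coordinate is still at most $\delta/3$ after $\lfloor N/2\rfloor$ steps. By (5.11), the loss is at least $\varepsilon(h\lfloor N/2\rfloor-\delta/3)\ge\varepsilon/3$. □

## 6 Concluding remarks and future works

For bounded Lipschitz data on an invariant polyhedron, we have found the worst-case loss that piecewise linear interpolation causes in the dynamic programming feedback. For $n\ge2$ its order is $\min\{1,k/h^{3/2}\}$ on arbitrary triangulations and $\min\{1,k/h\}$ on product triangulations. The transition is governed by the square root of the relative displacement of the nodes. One may therefore take $k=h^{3/2+\gamma}$, or $k=h^{1+\gamma}$ on product triangulations, where [9] takes $k=h^{2+\gamma}$. On quasi-uniform meshes this divides the number of nodes by a factor of order $h^{-n/2}$ or $h^{-n}$, with no change to the algorithm.

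The necessity statements concern whole classes of problems and meshes, and the meshes in the examples are chosen with knowledge of $h$. A particular problem may behave better. We have also left aside the rate of the time-discretization error $w_h^0-w$ in (4.2), which does not depend on the mesh. Two natural further questions are whether the exponent $3/2$ occurs in the plane for control-affine problems with convex control sets, and which exponent is typical when the nodes are displaced at random.
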